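# A Sharp Smoothness Threshold for Separating Abundance from Unmeasured Effort in Presence-Only Log-Gaussian Cox Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Presence-only records reveal only the product of an ecological intensity and an observation probability. Mottier et al. (2026) separated the two for a constant intensity and one measured effort covariate, and argued that latent spatial fields do not remove the confounding. Here, we determine how far both assumptions can be relaxed when the log intensity and the logit observation probability are independent, unobserved, stationary Gaussian fields on the plane, with Matérn-type spectra of smoothness $\nu$ and $\eta$. If $\eta\le\nu+1/2$, the exact thinned intensity of one year almost surely determines both maps, including absolute abundance, without knowledge of the covariances. If $\eta>\nu+1/2$, the exact thinned intensities of finitely many years settle no nontrivial event about the observation fields. Measuring the effort covariate moves the threshold to $\nu+1$. We then consider independent years with of order $n$ records each and observation probabilities of order $\epsilon$. Estimating the abundance level requires at least of order $1/(\epsilon^2\Psi(n))$ years. The function $\Psi$ is explicit: it equals $\sqrt n$ when $\nu=\eta=1$, $\log n$ when $\eta=\nu+1/2$, and $1$ beyond. With known covariances and known $n$, this order is attained for every fixed $n$ as $\epsilon\to0$.

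**Keywords:** Identifiability; Log-Gaussian Cox process; Opportunistic data; Temporal replication.

## 1 Introduction

A cluster of opportunistic records may indicate many animals or many observers. Point process models express this ambiguity by treating records as a Poisson process with intensity $\lambda$, thinned by an observation probability $p$ (Warton and Shepherd 2010, Dorazio 2014). With two log links, the levels of $\lambda$ and $p$ cannot be separated (Fithian et al. 2015). A logit link can separate them, although the result then depends on the form of that link (Knape and Korner-Nievergelt 2015).

Mottier et al. (2026) proved identifiability when $\lambda$ is constant and $\operatorname{logit}p$ is linear in one measured covariate. Their simulations show that additional years help when $p$ is small. They also point to two obstacles. Effort is hard to measure, and a Gaussian field added to the model may absorb variation from either process. One response is to give effort its own latent field, as Simmonds et al. (2020) did in models that also use standardized surveys. We ask whether two such fields can be separated from presence-only data alone.

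The closest mathematical results concern sums of Gaussian processes. In dimension $d$, adding an independent Gaussian field preserves the measure class on a bounded domain when that field is more than $d/4$ smoother (Skorokhod and Yadrenko 1973; see Cheridito 2001 and van Zanten 2007 for $d=1$). Below this gap, quadratic variations detect the smoother component (Anderes 2010). Chong et al. (2022) used them to estimate the volatilities of both components of a one-dimensional mixed process, with lower bounds in the Gaussian case. For linear regression on an observed field, the relevant gap is $d/2$ (Datta and Stein 2025; see also Bolin and Wallin 2024). These results concern parameters or volatilities. Our problem is to recover the summands themselves, and one of them is not Gaussian.

Here, we study the two-field model defined in Section 2. We first show that it passes from complete recovery to no certain conclusion at a smoothness gap of exactly $1/2$ (Section 3). We then bound the number of years needed at low observation probability, and show that the bound has the right order in the low-detection limit with known covariances (Section 4).

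## 2 Model

### 2.1 Species distribution model

Let $D\subset\mathbb R^2$ be nonempty, bounded, open and connected. Let $Z$ and $W$ be independent, centered, continuous, stationary Gaussian fields. We write a covariance as $C(u)=\int e^{i\xi\cdot u}f(\xi)\,d\xi$ and assume that the spectral densities satisfy
$$f_Z(\xi)\asymp\langle\xi\rangle^{-2\nu-2},\qquad f_W(\xi)\asymp\langle\xi\rangle^{-2\eta-2},\qquad \nu,\eta>0.$$
Here $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, the symbol $\lesssim$ denotes inequality up to a constant, and $\asymp$ denotes it in both directions. Matérn fields of smoothness $\nu$ and $\eta$ qualify, with any variances, ranges and geometric anisotropies. We call $\delta=\eta-\nu$ the smoothness gap.

Given the fields, the records form a Poisson process on $D$ with intensity $\lambda p$, where
$$\log\lambda=\beta_0+Z,\qquad \operatorname{logit}p=\alpha_0+W.$$
Put $h=\log\circ\operatorname{logit}^{-1}$, $n=e^{\alpha_0+\beta_0}$, $\epsilon=e^{\alpha_0}$ and $\ell(w)=\log(1+\epsilon e^w)$. The log thinned intensity is
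$$Y=\beta_0+Z+h(\alpha_0+W)=\log n+Z+W-\ell(W).\tag{1}$$
For small $\epsilon$, the expected number of records is of order $n$ and $p$ is of order $\epsilon$. The limit $\epsilon=0$ is the model with two log links.

We call $F:\mathbb R\to\mathbb R$ *regular* if it is smooth and $|F^{(k)}(w)|\le C_ke^{C_k|w|}$ for all $k\ge0$. The function $h$ is regular. So is $\ell/\epsilon$, with constants independent of $\epsilon$. For a random field or vector $X$, we write $\|X\|_r=\sup_s(\mathbb E|X(s)|^r)^{1/r}$.

### 2.2 Spatio-temporal extension

Years $t=1,\dots,T$ are independent, and each has its own copy $(Z_t,W_t)$ of the fields. Theorems 1 and 2 allow arbitrary yearly intercepts. Proposition 2 and Theorem 3 take the intercepts to be constant across years, which is the strongest form of pooling.

## 3 Structural identifiability

We first suppose that the thinned intensity is known exactly on $D$, and ask whether it determines the realized maps $\lambda$ and $p$.

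### *Case 1: smoothness gap at most one half*

**Theorem 1.** *There is a measurable rule, depending only on $D$, that almost surely recovers $\lambda$ and $p$ on $D$ from $\lambda p$ whenever $\delta\le1/2$. If $h$ is replaced by an unknown regular function with $h'>0>h''$, both maps are still recovered up to a constant factor.*

The second statement covers the probit and scaled logit links. The proof measures how the fine-scale roughness of $Y$ varies across $D$.

Fix a nonzero, real, even Schwartz function $k$ whose Fourier transform $\hat k$ is supported in $\{1/2<|\xi|<1\}$. Let $L_j$ be convolution with $k_j=4^jk(2^j\cdot)$. For bounded functions $X,X'$ on $D$ and bounded $\varphi$ with compact support in $D$, put
$$Q_j(X,X';\varphi)=\int\varphi\,L_j(1_DX)\,L_j(1_DX').$$
Let $[X,X'](\varphi)$ be the mean of the upper and lower limits of $J^{-1}\sum_{j=1}^J4^{j\eta}Q_j(X,X';\varphi)$ as $J\to\infty$. On the support of $\varphi$, $L_j1_D=O(2^{-jN})$ for every $N$. Adding constants to $X$ or $X'$, even random ones, therefore leaves the bracket unchanged.

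**Lemma 1** (proved in Appendix A). *There is $b>0$, depending only on $f_W$ and $k$, such that for regular $F,G$, almost surely*
$$[F(W),G(W)](\varphi)=b\int\varphi\,F'(W)\,G'(W).$$
*If $\delta\le1$, this remains true after adding $Z$ to one argument. If $\delta\le1/2$ and $\int\varphi=0$, it remains true after adding $Z$ to both. In each case, $\sup_j4^{j\eta}\,\mathbb E|Q_j|<\infty$.*

*Proof of Theorem 1.* Write $V=\alpha_0+W$. For closed discs $B\subset D$ with rational center and radius, put $\varphi_B=1_B/|B|$. By Lemma 1, almost surely, for all such discs,
$$[Y,Y](\varphi_B-\varphi_{B'})=b\int(\varphi_B-\varphi_{B'})\,h'(V)^2.\tag{2}$$
Some of these values are nonzero, because $h'^2$ is strictly decreasing and $V$ is almost surely nonconstant on $D$.

*Step 1: the smoothness.* Consider the rationals $x$ such that $4^{jx}Q_j(Y,Y;\varphi_B-\varphi_{B'})\to0$ for all $B,B'$. Every $x<\eta$ has this property almost surely, by the moment bound in Lemma 1. No $x>\eta$ has it, since all the values in (2) would then vanish. Thus $Y$ determines $\eta$, and brackets can be computed.

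*Step 2: a substitute for the missing covariate.* Fix $s_0\in D$. Shrinking $B$ to $s$ and $B'$ to $s_0$ in (2) recovers
$$q(s)=G(W(s))-G(W(s_0)),\qquad G(w)=b\,h'(\alpha_0+w)^2.$$
The function $G$ is regular and $G'<0$.

*Step 3: relative effort.* Since $G$ is invertible, $\log p=\Theta(q)$ for a smooth function $\Theta$ on the interval $q(D)$. By Lemma 1, as $B$ shrinks to $s$,
$$\frac{[Y,q](\varphi_B)}{[q,q](\varphi_B)}\longrightarrow\frac{h'(V(s))}{G'(W(s))}=\Theta'(q(s)).$$
These values at rational points $s$ determine $\Theta'$ on $q(D)$ by continuity. We therefore recover
$$\tilde p(s)=\frac{p(s)}{p(s_0)}=\exp\int_0^{q(s)}\Theta'(x)\,dx.$$
No step so far uses knowledge of $h$, which proves the second statement.

*Step 4: absolute effort.* For the logit link, $h'(V)=1-p$. Hence
$$q=b\,(1-p(s_0)\tilde p)^2+\text{constant}.$$
The continuous nonconstant function $\tilde p$ takes at least three values, so this quadratic polynomial in $\tilde p$ is determined. Its vertex lies at $1/p(s_0)$. This gives $p$, and then $\lambda=e^Y/p$. All steps use only algebraic operations, integrals and countable limits, so the rule is measurable. ∎

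The rule is local. If either predictor also contains covariates that are constant on the cells of a known raster, it applies inside each cell, even when these covariates are unknown or shared.

### *Case 2: smoothness gap greater than one half*

**Theorem 2.** *Let $\delta>1/2$ and $T<\infty$. For any yearly intercepts and any event $\mathcal A\in\sigma(W_1,\dots,W_T)$ of positive probability, the law of $(Y_1,\dots,Y_T)$ given $\mathcal A$ is equivalent, on $C(\bar D)^T$, to the law of $(Z_1,\dots,Z_T)$. In particular,*
$$0<\mathbb P(\mathcal A)<1\quad\Longrightarrow\quad0<\mathbb P(\mathcal A\mid Y_1,\dots,Y_T)<1\ \text{ almost surely}.$$

For example, the data exclude neither "$p<0.01$ throughout $D$" nor "$p>0.99$ throughout $D$".

The proof rests on the following approximation, which we use again in Section 4. Put
$$\tau=1+\min(\nu,\eta),\qquad e_j=2^{j(2-4\max(\delta,0))},$$
and let $\mathrm{KL}(X\,\|\,X')$ be the Kullback–Leibler divergence between the laws of $X$ and $X'$.

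**Lemma 2** (proved in Appendix B). *Let $0<\epsilon\le\epsilon_0$ and $J\ge0$, and restrict all fields to a finite set $S\subset\bar D$. There is a random vector $\tilde Y\in\mathbb R^S$, coupled with $Y$, such that*
$$\mathrm{KL}(\tilde Y\,\|\,Z+W)\lesssim\epsilon^2\sum_{j=0}^Je_j,\qquad\|Y-\log n-\tilde Y\|_4^2\lesssim\epsilon^2e_J4^{-J\tau},\qquad\|e^{\tilde Y}\|_2\lesssim1.$$
*The constants depend only on $D$, $f_Z$, $f_W$ and $\epsilon_0$.*

*Proof of Theorem 2.* Since $\delta>1/2$, the sum $\sum_je_j$ is finite. Let $J\to\infty$ in Lemma 2 and use lower semicontinuity of KL. Then let $S$ increase to a countable dense set. This shows that $\mathrm{KL}(Y-\log n\,\|\,Z+W)<\infty$ on $C(\bar D)$.

Two centered stationary Gaussian fields have equivalent laws on bounded sets if their spectral densities satisfy $f\asymp\langle\xi\rangle^{-a}$ for some $a$ and $\int(\tilde f/f-1)^2<\infty$ (Skorokhod and Yadrenko 1973; see also Zhang 2004, Appendix). This applies to $Z$ and $Z+W$, since $\int\langle\xi\rangle^{-4\delta}d\xi<\infty$. Moreover, the Cameron–Martin space of $Z$ consists of the restrictions to $\bar D$ of functions in $H^{\nu+1}(\mathbb R^2)$, so it contains the constants.

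Let $\mathsf G$ be the law of $(Z_t)_{t\le T}$, and $\mathsf P_{\mathcal A}$ the law of $(Y_t)_{t\le T}$ given $\mathcal A$. The preceding facts show that the law of $(Y_t)$ is absolutely continuous with respect to $\mathsf G$. Hence $\mathsf P_{\mathcal A}\ll\mathsf G$.

For the converse, let $N_0=\{d\mathsf P_{\mathcal A}/d\mathsf G=0\}$. Since $(Z_t)$ is independent of $(W_t)$, the measure $\mathsf P_{\mathcal A}$ is a mixture of translates of $\mathsf G$. Its null sets are thus preserved by every Cameron–Martin shift $u$. It follows that $\mathsf P_{\mathcal A}(N_0+u)=0$, and so $\mathsf G((N_0+u)\setminus N_0)=0$. Using $-u$ as well, $N_0+u$ and $N_0$ differ by a $\mathsf G$-null set.

A set with this invariance has Gaussian measure $0$ or $1$ (Bogachev 1998, Section 2.5). Measure $1$ is impossible, so $\mathsf P_{\mathcal A}$ is equivalent to $\mathsf G$. Bayes' formula, applied to $\mathcal A$ and its complement, gives the last claim. ∎

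### *Other cases*

The log-Gaussian Cox model of Mottier et al. (2026) has a measured effort covariate. In our setting, this measurement is worth exactly half a derivative.

**Proposition 1.** *Let $W=\alpha_1w$, where the field $w$ is observed on $D$ and $\alpha_1\ne0$. If $\delta\le1$, then $(Y,w)$ almost surely determines $\alpha_0$, $\alpha_1$, $p$ and $\lambda$. If $\delta>1$ and the laws of $Z$ and $w$ are fixed, all values of $(\alpha_0,\alpha_1,\beta_0)$ give equivalent laws of $(Y,w)$.*

*Proof.* We use Lemma 1 and Appendix A with $w$ in place of $W$. Let $\delta\le1$. As in Step 1, the values $Q_j(w,w;\varphi_B)$ determine $\eta$. As $B$ shrinks to $s$,
$$\frac{[w,w](\varphi_B)}{[Y,w](\varphi_B)}\longrightarrow\frac{1+e^{\alpha_0+\alpha_1w(s)}}{\alpha_1}.$$
The right side is therefore a known function of $w$ on an interval. As in Mottier et al. (2026), its derivative $e^{\alpha_0+\alpha_1w}$ determines both coefficients.

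Let $\delta>1$. Put $F=\beta_0+h(\alpha_0+\alpha_1\cdot)$, and take $\chi\in C_c^\infty(\mathbb R^2)$ equal to $1$ on $\bar D$. By (A1) and interpolation between integer Sobolev norms, $\chi\{F(U_j)-F(U_{j-1})\}$ has expected $H^{\nu+1}$ norm $\lesssim2^{j(1-\delta)}$. Summing over $j$ gives $\chi F(w)\in H^{\nu+1}$ almost surely. By the Cameron–Martin theorem, the law of $Y$ given $w$ is equivalent to that of $Z$. ∎

This is a nonlinear counterpart of the $d/2$ threshold of Datta and Stein (2025), including the boundary value.

Unlimited temporal replication reveals the law of a yearly pattern, and this removes the threshold for the intercepts.

**Proposition 2.** *For all $\nu$ and $\eta$, and with unknown covariances, the law of the yearly records determines $\alpha_0$ and $\beta_0$.*

*Proof.* The $k$th factorial moment density is continuous. Its value on the diagonal is
$$\mathbb E(\lambda p)^k=\exp\!\big(k\beta_0+k^2C_Z(0)/2\big)\,\mathbb Ep^k.$$
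Since $(\mathbb Ep^k)^{1/k}\to1$, its logarithm is $k^2C_Z(0)/2+k\beta_0+o(k)$. This determines $C_Z(0)$, then $\beta_0$, and then all moments of the bounded variable $p$. The median of $p$ gives $\alpha_0$. ∎

Identifying a Gaussian variance through a support restriction is a known device in deconvolution (Schwarz and Van Bellegem 2010).

## 4 Practical identifiability

We now ask how many years are needed when each contains finitely many records. Fix $f_Z$, $f_W$ and $n\ge2$, and suppose that all three are known. The only unknown parameter is then $\epsilon$, or equivalently the abundance level $e^{\beta_0}=n/\epsilon$. Let $P_\epsilon$ be the law of one year of records, and define
$$\Psi(n)=\begin{cases}n^{1/(1+\eta)}&\text{if }\delta\le0,\\ n^{(1-2\delta)/(1+\nu)}&\text{if }0<\delta<1/2,\\ \log n&\text{if }\delta=1/2,\\ 1&\text{if }\delta>1/2.\end{cases}$$

**Theorem 3.** *There is a constant $C$, depending only on $D$, $f_Z$ and $f_W$, with the following properties.*

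*(a) For all $n\ge2$, $T\ge1$ and $0<\epsilon'<\epsilon\le1$, the total variation distance satisfies*
$$\mathrm{TV}\big(P_\epsilon^{\otimes T},P_{\epsilon'}^{\otimes T}\big)\le C\epsilon\sqrt{T\,\Psi(n)}.$$

*(b) For each $n\ge2$, there are constants $C_n,\epsilon_n>0$ and estimators $\hat\epsilon_T$ such that, for all $T\ge1$ and $0<\epsilon\le\epsilon_n$,*
$$\mathbb E_\epsilon\Big(\frac{\hat\epsilon_T}{\epsilon}-1\Big)^2\le\frac{C}{T\epsilon^2\,\Psi(n)}+C_n\epsilon^2.$$

Thus, when $T\epsilon^2\Psi(n)$ is small, the true abundance level cannot be reliably distinguished from any larger one. Letting $\epsilon'\to0$ shows that any upper confidence limit for $\beta_0$ with 95% coverage at every $\epsilon$ is infinite with probability at least $0.95-C\epsilon\sqrt{T\Psi(n)}$. The same obstruction holds in every model that contains constant intercepts. This includes independent intercepts, and partially pooled intercepts whose variance may be zero.

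*Proof of (a).* Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For Poisson processes with intensities $\Lambda$ and $\Lambda'$, we have $H^2\le\int(\sqrt\Lambda-\sqrt{\Lambda'})^2$. By convexity, Cox processes with coupled intensities $ne^y$ and $ne^{y'}$ satisfy
$$H^2\le n\,\mathbb E\int_D(e^y+e^{y'})(y-y')^2\lesssim n\big(\|e^y\|_2+\|e^{y'}\|_2\big)\|y-y'\|_4^2.\tag{3}$$

Partition $D$ into finitely many cells, and let $S$ contain one point of each. A vector $y\in\mathbb R^S$ defines a piecewise constant intensity $ne^y$. Let $P_\epsilon^S$, $\tilde P^S$ and $P_0^S$ be the laws of the records generated by $Y-\log n$, $\tilde Y$ and $Z+W$.

Apply Lemma 2 with the least $J$ such that $4^{J\tau}\ge n$. By (3), $H^2(P_\epsilon^S,\tilde P^S)\lesssim\epsilon^2e_J$. By data processing and $H^2\le\mathrm{KL}$,
$$H^2(\tilde P^S,P_0^S)\lesssim\epsilon^2\sum_{j\le J}e_j\asymp\epsilon^2\Psi(n).$$
As the cell diameters tend to zero, (3) also shows that $P_\epsilon^S\to P_\epsilon$ and $P_0^S\to P_0$ in $H$. Hence $H^2(P_\epsilon,P_0)\lesssim\epsilon^2\Psi(n)$. The triangle inequality through $P_0$, subadditivity of $H^2$ over years and $\mathrm{TV}\le H$ complete the proof. ∎

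Part (b) uses a weighted count of pairs of records and is proved in Appendix C.

## 5 Discussion

Within the two-field model, the identifiability result of Mottier et al. (2026) needs neither a constant intensity nor a measured covariate, exactly as long as $\eta\le\nu+1/2$. The logit link damps the fluctuations of effort by the factor $1-p$. Local roughness therefore carries a map of effort. Only the overall level of that map depends on knowing the exact link.

Theorem 3 quantifies the value of temporal replication. In a Poisson model with unchanging covariates and intercepts, the superposed pattern is sufficient, so only $nT$ matters. With latent fields, the relevant quantity in the low-detection limit is $T\Psi(n)$, and $\Psi$ is always sublinear. For $\nu=\eta=1$, the usual INLA default, it is $T\sqrt n$. Beyond the threshold, at least of order $\epsilon^{-2}$ years are needed, however many records each contains.

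These results have limits. The rule in Theorem 1 uses arbitrarily fine scales and is not proposed as an estimator for sparse data. Independence of the two fields cannot simply be dropped: the identity $\lambda p=(\lambda e^{\alpha_0+W})(1-p)$ gives a second solution with correlated Gaussian fields. Finally, the lower bound in Theorem 3 holds for all sample sizes, but we have shown that it is attained only for known covariances and fixed, known $n$, as $\epsilon\to0$. Unknown covariances may require more years.

## Appendix A. Proof of Lemma 1

### A.1 Decomposition by scale

Let $b_j(\xi)=4^{-j(\eta+1)}1_{\{|\xi|\le2^j\}}$ for $j\ge0$. Then $\sum_jb_j\asymp f_W$, so $f_j=f_Wb_j/\sum_ib_i$ satisfies $f_j\asymp b_j$ uniformly in $j$. We realize $W$ as a sum of independent smooth Gaussian fields $W_j$ with spectral densities $f_j$. Put $U_j=W_0+\dots+W_j$ and $U_{-1}=0$.

Write $X_j=O_j(a_j)$ if $\|\partial^\gamma X_j\|_r\le C_{\gamma,r}\,a_j2^{j|\gamma|}$ for every multi-index $\gamma$ and every $r<\infty$. Gaussian moments give $W_j=O_j(2^{-j\eta})$ and $U_j=O_j(1)$. For regular $F$, the chain rule and Hölder's inequality give $F(U_{j-1}+uW_j)=O_j(1)$, uniformly in $u\in[0,1]$. Taylor's formula then yields
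$$\begin{aligned}F(U_j)-F(U_{j-1})&=O_j(2^{-j\eta}),\\ F(U_j)-F(U_{j-1})-F'(U_{j-1})W_j&=O_j(4^{-j\eta}).\end{aligned}\tag{A1}$$
In particular, $\|F(W)-F(U_j)\|_r\lesssim2^{-j\eta}$. This expansion and the next estimate adapt the paralinearization of Bony (1981) and Meyer (1981).

### A.2 Linearization

We claim that, with $\theta=\min(1/4,\eta/2)$,
$$\|L_jF(W)-F'(W)L_jW\|_r\lesssim2^{-j(\eta+\theta)}.\tag{A2}$$
For $j\ge1$, take $i=\lfloor3j/4\rfloor$ and $a=F'(U_i)$. Then
$$F(W)=F(U_i)+a\,(W-U_i)+R,\qquad\|R\|_r\lesssim4^{-i\eta}.$$
The operators $L_j$ are uniformly bounded for $\|\cdot\|_r$, so $\|L_jR\|_r\lesssim2^{-3j\eta/2}$. All moments of $k$ vanish, so Taylor's formula gives $\|L_jF(U_i)\|_r\lesssim2^{(i-j)N}$ for every $N$.

For the middle term, expand $a$ around $s$. Up to an error of order $2^{(i-j)N}$, its image under $L_j$ is
$$\sum_{|\gamma|<N}\frac{\partial^\gamma a(s)}{\gamma!}\int(-u)^\gamma k_j(u)\,(W-U_i)(s-u)\,du.$$
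The Fourier transform of $u^\gamma k_j(u)$ is $O(2^{-j|\gamma|})$ and is supported in $\{2^{j-1}<|\xi|<2^j\}$. The integral is thus Gaussian with standard deviation $\lesssim2^{-j(|\gamma|+\eta)}$. Terms with $\gamma\ne0$ contribute $\lesssim2^{i-j}2^{-j\eta}$. The term $\gamma=0$ equals $aL_jW$, since $L_jU_i=0$. Finally, $\|a-F'(W)\|_{2r}\lesssim2^{-i\eta}$. Taking $N$ large proves (A2).

### A.3 The three quadratic terms

Replacing $L_j(1_DX)$ by $L_jX$ changes $Q_j$ by $O(2^{-jN})$ in mean, so we drop $1_D$. For a centered stationary Gaussian field $X$ with spectral density $f$, the Plancherel and Young inequalities give
$$\operatorname{Var}\int\psi X\lesssim\|f\|_{L^\infty}\|\psi\|_{L^2}^2,\qquad\operatorname{Var}\int\psi X^2\lesssim\|f\|_{L^2}^2\|\psi\|_{L^2}^2.\tag{A3}$$

*The term $Q_j(F(W),G(W);\varphi)$.* By (A1) and (A2), it differs from $\int\varphi\,(F'G')(U_{j-1})(L_jW)^2$ by $O(4^{-j\eta}2^{-j\theta})$ in mean. The field $L_jW$ is independent of $U_{j-1}$ and has variance $v_j\asymp4^{-j\eta}$. By (A3), this integral has conditional standard deviation $O(4^{-j\eta}2^{-j})$ in mean, given $U_{j-1}$. Therefore
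$$4^{j\eta}\,\mathbb E\Big|Q_j-v_j\int\varphi\,F'(W)G'(W)\Big|\lesssim2^{-j\theta}.$$
These errors are summable. This gives the first claim, with $b$ the mean of the upper and lower limits of $J^{-1}\sum_{j=1}^J4^{j\eta}v_j$.

*The term $Q_j(Z,G(W);\varphi)$.* The fields $L_jZ$ have disjoint spectra and are independent. Given $W$, the variables $4^{j\eta}Q_j$ are thus independent and centered. By (A2) and (A3), their conditional variances $\sigma_j^2$ satisfy
$$\mathbb E\sigma_j^2\lesssim16^{j\eta}\,4^{-j(\nu+1)}\,4^{-j\eta}=4^{j(\delta-1)}.$$
If $\delta\le1$, then $\sum_j\sigma_j^2/j^2<\infty$ almost surely. Their averages tend to zero by Kolmogorov's strong law.

*The term $Q_j(Z,Z;\varphi)$.* If $\int\varphi=0$, stationarity makes the independent variables $4^{j\eta}Q_j$ centered. By (A3), their variances are
$$\lesssim16^{j\eta}\,4^j\,16^{-j(\nu+1)}=4^{j(2\delta-1)}.$$
If $\delta\le1/2$, the strong law applies again.

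Bilinearity gives the remaining claims. The same estimates give the moment bound. ∎

## Appendix B. Proof of Lemma 2

### B.1 Two standard tools

Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to $1$ on $\bar D$.

First, let $A$ be the covariance matrix, on a finite subset of $\mathbb R^d$, of a stationary field whose spectral density $f$ is positive on a ball. If $u$ is a Schwartz function and $\hat u$ vanishes where $f$ does, then
$$u^\top A^{-1}u\lesssim\int|\hat u|^2/f.\tag{B1}$$
Indeed, Fourier inversion and Cauchy–Schwarz give $(a^\top u)^2\lesssim(a^\top Aa)\int|\hat u|^2/f$ for every vector $a$.

Second, if a finite sequence $(X_i)$ is adapted to a filtration $(\mathcal G_i)$, the chain rule and convexity of KL give
$$\mathrm{KL}\Big(\operatorname{Law}(X_i)_i\,\Big\|\,\bigotimes_i\pi_i\Big)\le\sum_i\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X_i\mid\mathcal G_{i-1})\,\|\,\pi_i\big).\tag{B2}$$

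### B.2 The case $\delta\ge0$

Here $\tau=\nu+1$. We hide each scale of the nonlinearity in a separate part of $Z$.

*Decomposition.* Fix an integer $m>\tau$, and put $z_j(\xi)=c\,4^{-j\tau}\langle2^{-j}\xi\rangle^{-2m}$. Summing separately over $2^j\ge|\xi|$ and $2^j<|\xi|$ shows that $2\sum_jz_j\le f_Z$ for small $c>0$. We can therefore write
$$Z=Z^*+\sum_{j\ge0}(Z_j+Z_j'),$$
with independent Gaussian summands, where $Z_j$ and $Z_j'$ have spectral density $z_j$. Let $\mathcal F_j$ be generated by $Z^*$ and $(W_i,Z_i,Z_i')_{i\le j}$.

Put $p_j=\ell'(U_{j-1})$ and $R_j=\ell(U_j)-\ell(U_{j-1})-p_jW_j$, except that $R_0=\ell(U_0)-p_0W_0$. Applying Section A.1 to $\ell/\epsilon$ gives $p_j=O_j(\epsilon)$ and $R_j=O_j(\epsilon4^{-j\eta})$. Define
$$X_j=Z_j+(1-p_j)W_j,\qquad X_j'=Z_j'-R_j.$$
By (1), $Y-\log n=Z^*+\sum_j(X_j+X_j')$.

Let $A_j$ and $\Sigma_j$ be the covariance matrices on $S$ of $Z_j$ and $Z_j+W_j$. Since $\delta\ge0$, we have $f_j\lesssim z_j$, so $A_j\preceq\Sigma_j\preceq CA_j$. Given $\mathcal F_{j-1}$, the vector $X_j$ is centered Gaussian with covariance $\Sigma_j+K_j$, where
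$$K_j(s,s')=\chi(s)\chi(s')\{p_j(s)p_j(s')-p_j(s)-p_j(s')\}\,c_j(s-s')$$
and $c_j$ is the covariance function of $W_j$. Plancherel's identity gives $\|\partial^\gamma c_j\|_{L^2}\lesssim2^{j(|\gamma|-2\eta-1)}$. By Leibniz's rule and Minkowski's inequality,
$$\mathbb E\|\partial^\gamma K_j\|_{L^2(\mathbb R^4)}^4+\sup_s\mathbb E\|\partial^\gamma K_j(\cdot,s)\|_{L^2(\mathbb R^2)}^4\lesssim\big(\epsilon\,2^{j(|\gamma|-2\eta-1)}\big)^4.\tag{B3}$$

*Divergence at one scale.* Put $M_j=\Sigma_j^{-1/2}K_j\Sigma_j^{-1/2}$. Its Frobenius norm is at most that of $A_j^{-1/2}K_jA_j^{-1/2}$. Apply (B1) on $S\times S\subset\mathbb R^4$, with spectral density $z_j\otimes z_j$ and matrix $A_j\otimes A_j$. With (B3), this gives
$$\mathbb E\|M_j\|_F^2\lesssim16^{j\tau}\sum_{|\gamma|\le2m}4^{-j|\gamma|}\,\mathbb E\|\partial^\gamma K_j\|_{L^2}^2\lesssim\epsilon^2e_j.$$
Since $\Sigma_j+K_j\succeq A_j$, the eigenvalues $x$ of $M_j$ satisfy $1+x\ge1/C$. The conditional divergence of $X_j$ from $\mathcal N(0,\Sigma_j)$ is thus
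$$\tfrac12\sum_x\{x-\log(1+x)\}\lesssim\|M_j\|_F^2.$$

Given $\mathcal F_{j-1}$, $W_j$ and $Z_j$, the vector $X_j'$ has law $\mathcal N(-R_j,A_j)$. Apply (B1) to $\chi R_j$. The expected divergence of this law from $\mathcal N(0,A_j)$ is
$$\tfrac12\,\mathbb E\,R_j^\top A_j^{-1}R_j\lesssim\epsilon^24^{j\tau}16^{-j\eta}=\epsilon^2e_j4^{-j\nu}.$$
By (B2),
$$\mathrm{KL}\big((X_j,X_j')_{j\le J}\,\|\,(Z_j+W_j,Z_j')_{j\le J}\big)\lesssim\epsilon^2\sum_{j\le J}e_j.\tag{B4}$$

*Coupling at the finer scales.* For $j>J$, put
$$\zeta_j=(I+M_j)^{-1/2}\Sigma_j^{-1/2}X_j,\qquad\tilde X_j=\Sigma_j^{1/2}\zeta_j.$$
Given $\mathcal F_{j-1}$, the vector $\zeta_j$ is standard normal. The $\mathcal F_j$-measurable pair $(\tilde X_j,Z_j')$ is therefore independent of $\mathcal F_{j-1}$ and distributed as $(Z_j+W_j,Z_j')$. Define
$$\tilde Y=Z^*+\sum_{j\le J}(X_j+X_j')+\sum_{j>J}(\tilde X_j+Z_j').$$
The first bound of the lemma follows from (B4) by data processing. The third holds because $\tilde Y$ has the law of $Z+W-\ell(U_J)$ and $\ell\ge0$.

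For the second bound, write $X_j-\tilde X_j=\Sigma_j^{1/2}\{(I+M_j)^{1/2}-I\}\zeta_j$. Let $\mathbf 1_s$ be the coordinate vector at $s$. Since $|\sqrt{1+x}-1|\le|x|$, the conditional variance of this difference at $s$ is at most
$$|M_j\Sigma_j^{1/2}\mathbf 1_s|^2\le K_j(\cdot,s)^\top A_j^{-1}K_j(\cdot,s).$$
Conditional normality, (B1) and (B3) give
$$\|X_j-\tilde X_j\|_4^2\lesssim\epsilon^22^{j(2\nu-4\eta)}=\epsilon^2e_j4^{-j\tau}.$$
The quantity $\|R_j\|_4^2$ obeys the same bound, which decreases geometrically in $j$. It remains to sum in
$$Y-\log n-\tilde Y=\sum_{j>J}(X_j-\tilde X_j-R_j).$$

### B.3 The case $\delta<0$

Here $\tau=\eta+1$ and $e_j=4^j$. We hide the nonlinearity in $W$ itself. Let $\Pi_j$ be convolution with $4^jk^\circ(2^j\cdot)$, where $k^\circ$ is a real Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near $0$. Put
$$a_j=\Pi_j\{\chi\,\ell(U_{j-1})\},\qquad a_{-1}=0,\qquad\tilde Y=Z+W-a_J.$$
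Let $d_{-1}=\chi\ell(0)$ and $d_i=\chi\{\ell(U_i)-\ell(U_{i-1})\}$ for $i\ge0$. Then $d_i=O_i(\epsilon2^{-i\eta})$ and
$$\chi\ell(W)-a_j=\sum_{i<j}(I-\Pi_j)d_i+\sum_{i\ge j}d_i.$$
By Taylor's formula, the $i$th term of the first sum has norm $\lesssim\epsilon2^{-i\eta}2^{(i-j)N}$, both for $\|\cdot\|_4$ and in $L^2(\mathbb P\otimes ds)$. Taking $N>\eta$ shows that $\chi\ell(W)-a_j$ is $O(\epsilon2^{-j\eta})$ in both norms. For $j=J$, this is the second bound of the lemma.

The shift $u_j=a_j-a_{j-1}$ depends only on $W_0,\dots,W_{j-1}$, and $\hat u_j$ is supported in $\{|\xi|\le2^j\}$. By (B1), the expected conditional divergence of $W_j-u_j$ from $W_j$ is
$$\lesssim4^{j(\eta+1)}\,\mathbb E\|u_j\|_{L^2}^2\lesssim\epsilon^24^j.$$
Since $\tilde Y=Z+\sum_{j\le J}(W_j-u_j)+\sum_{j>J}W_j$, the first bound follows from (B2) and data processing.

Finally, $0\le\ell(w)\le\log(1+\epsilon_0)+|w|$. Jensen's inequality then bounds every exponential moment of $|a_J(s)|$ uniformly in $J$ and $s$. This gives the third bound. ∎

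## Appendix C. Proof of Theorem 3(b)

Put $f=f_Z+f_W\asymp\langle\xi\rangle^{-2\tau}$, $g=\exp(C_Z+C_W)$ and $\bar n=n\sqrt{g(0)}$. Under $P_0$, the $k$th factorial moment density is $\bar n^k\prod_{i<l}g(s_i-s_l)$ (Møller et al. 1998). Define
$$\omega(\xi)=\frac{f_W(\xi)}{f(\xi)^2}\,1_{\{|\xi|\le n^{1/(2\tau)}\}},\qquad\mathcal I=\int\omega f_W=\int\omega^2f^2\asymp\Psi(n).$$
Fix a nonzero real $\varphi\in C_c^\infty(D)$, and put
$$\Phi(s,s')=\varphi(s)\varphi(s')\int\omega(\xi)e^{i\xi\cdot(s-s')}d\xi,\qquad\mathcal S=\bar n^{-2}\sum_{s\ne s'}\frac{\Phi(s,s')}{g(s-s')}.$$
The sum runs over ordered pairs of records from one year.

*Mean.* The thinned intensity is $ne^{Z+W}/(1+\epsilon e^W)$. Expanding in $\epsilon$ and evaluating Gaussian exponential moments gives, for fixed $n$,
$$\mathbb E_\epsilon\mathcal S=\iint\Phi-\kappa\epsilon+O(\epsilon^2),\qquad\kappa=2e^{3C_W(0)/2}\iint\Phi(s,s')\,e^{C_W(s-s')}\,ds\,ds'.$$
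The spectral measure of $e^{C_W}$ is $\sum_{k\ge0}f_W^{*k}/k!$, which dominates $f_W$. Since $\omega\ge0$,
$$\kappa\ge2\iint\omega(\xi)f_W(\zeta)\,|\hat\varphi(\xi+\zeta)|^2\,d\xi\,d\zeta\gtrsim\mathcal I.$$

*Variance.* Abbreviate $\Phi_{il}=\Phi(s_i,s_l)$ and $g_{il}=g(s_i-s_l)$. Two pairs of records share zero, one or two points, so
$$\mathbb E_0\mathcal S^2=\int\Phi_{12}\Phi_{34}\,g_{13}g_{14}g_{23}g_{24}+\frac4{\bar n}\int\Phi_{12}\Phi_{13}\,g_{23}+\frac2{\bar n^2}\int\frac{\Phi_{12}^2}{g_{12}}.$$
For $r=1,2$, let $\mu_r=\sum_{k\ge0}r^kf^{*k}/k!$ be the spectral measure of $g^r$, so that $\mu_2=\mu_1*\mu_1$. Since $f*f\lesssim f$, each $\mu_r$ is a unit mass at $0$ plus a density $\lesssim f$. Hence $|\hat\varphi|*\mu_r\lesssim f$.

By Fourier representation and Cauchy–Schwarz, the first integral is
$$\int\overline{\hat\Phi(\xi_1+\xi_2,\xi_3+\xi_4)}\,\hat\Phi(\xi_1+\xi_3,\xi_2+\xi_4)\,d\mu_1^{\otimes4}\le\iint|\hat\Phi|^2\,d\mu_2\,d\mu_2.$$
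By Plancherel's identity, the second integral is $\lesssim\iint|\hat\Phi(a,a')|^2\,da\,\mu_1(da')$. The third is $\lesssim\iint|\hat\Phi|^2$, since $g$ is bounded below. Another use of Cauchy–Schwarz gives
$$|\hat\Phi(a,a')|^2\lesssim\int\omega(\xi)^2\,|\hat\varphi(a-\xi)|\,|\hat\varphi(a'+\xi)|\,d\xi.$$
We combine these bounds and use $f\gtrsim1/n$ on the support of $\omega$ to obtain
$$\mathbb E_0\mathcal S^2\lesssim\int\omega^2(f+1/n)^2\lesssim\mathcal I.$$

*Estimator.* The statistic $(\iint\Phi-\mathcal S)/\kappa$ has mean $\epsilon+O(\epsilon^2)$ for fixed $n$. By dominated convergence, its variance tends, as $\epsilon\to0$, to
$$\operatorname{Var}_0(\mathcal S)/\kappa^2\lesssim1/\Psi(n),$$
with a constant independent of $n$. Its average over the $T$ years is the required $\hat\epsilon_T$. ∎
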